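\documentclass[runningheads]{llncs}
\usepackage{amssymb,amsmath}

\newcommand{\dia}{\Diamond}
\newcommand{\bd}{\blacklozenge}
\newcommand{\imp}{\supset}
\newcommand{\axs}{\mathcal{A}}
\newcommand{\rel}{\mathcal{R}}
\newcommand{\tree}{\mathcal{T}}
\newcommand{\ik}{\mathsf{IK}}
\newcommand{\lika}{\mathbf{L}_{\Box\Diamond}(\axs)}
\newcommand{\ikal}{\mathsf{IK}(\axs)\mathsf{L}}
\newcommand{\ikau}{\mathsf{IK}(\axs)\mathsf{U}}
\newcommand{\tp}{\mathit{tp}}
\newcommand{\last}{\mathit{end}}
\newcommand{\Run}{\mathit{Run}}
\newcommand{\Init}{\mathit{Init}}
\newcommand{\mach}{\mathsf{M}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ru}[3]{\dfrac{#1}{#2}\,#3}

\begin{document}

\title{Bi-relational Validity of Labelled Sequents for Intuitionistic Modal
Logics via Unravelling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Bi-relational Validity of Labelled Sequents}
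\institute{}
\maketitle

\begin{abstract}
Simpson's labelled calculi for intuitionistic modal logics are known to be
sound for bi-relational models when the relational atoms of a sequent are
tree-like. We determine what happens on arbitrary graphs, for every extension
of $\ik$ with Horn-Scott-Lemmon axioms and, optionally, seriality. We
characterize the graphs on which the calculi are sound, and give a cut-free
variant that is sound and complete on all graphs. We then show that
bi-relational validity of labelled sequents is decidable if and only if the
frame conditions imply difunctionality. When they do not, it is undecidable
already over one fixed graph with four labels. This is the case for eleven of
the fifteen logics of the intuitionistic modal cube, including $\ik$,
$\mathsf{IK4}$, and $\mathsf{IS4}$. For $\ik$, validity over a fixed graph is
decidable exactly when the graph is a forest.

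\keywords{Bi-relational model \and Intuitionistic modal logic \and Labelled
sequent \and Propagation rule \and Undecidability \and Unravelling}
\end{abstract}

%======================================================================
\section{Introduction}

The intuitionistic modal logic $\ik$~\cite{Ser84,PloSti86} and its extensions
are commonly interpreted in bi-relational models, which combine an
intuitionistic preorder $\leq$ with an accessibility relation $R$. Much of
their proof theory descends from Simpson's labelled calculi~\cite{Sim94}, whose
sequents $\rel,\Gamma\vdash w:A$ carry a graph $\rel$ of relational atoms.
Lyon~\cite{Lyo21} refined these calculi by replacing their structural rules
with propagation rules controlled by a formal grammar. He thereby extended the
nested systems of~\cite{Str13} to every set $\axs$ of seriality and
\emph{Horn-Scott-Lemmon axioms (HSLs)}. Decidability is now known even for the
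transitive logics $\mathsf{IS4}$ and $\mathsf{IK4}$~\cite{GKMMS23,GKMS26,Pia26}.

A labelled sequent has an evident meaning in a bi-relational model: labels
denote worlds and relational atoms denote $R$-edges. This is the semantics
adopted in~\cite{Lyo21}, where Thm.~2 and Thm.~4 state that the labelled and
refined calculi are sound and complete for it, with no restriction on $\rel$
(see also~\cite[Thm.~2]{Lyo22}). Soundness does need a restriction, as Simpson
had observed~\cite[Sect.~8.1]{Sim94}: the sequent $wRw\vdash w:p\imp\dia p$ is
derivable, but has a three-world countermodel. Simpson proved soundness for
trees by means of a lifting lemma. Das, van der Giessen, and Marin~\cite{DGM24}
work, in the transitive case, with graphs lying between a tree and its
transitive closure, and oriented trees play the corresponding role in tense
logics~\cite{BDMP26,CLRT21}. The difficulty can also be avoided by adding
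$\leq$ to the syntax of sequents~\cite{MMS21}. The nested systems
of~\cite{Lyo21} involve only trees and are unaffected.

This leaves a question which, to our knowledge, has not been asked: \emph{which
labelled sequents are valid in the semantics of}~\cite{Lyo21}? One might expect
the answer to be a mild variation on derivability. We find instead that a
single cycle of relational atoms can make validity undecidable. The reason is
that a cycle of $R$-edges need not survive a step along $\leq$. It may open up
into an infinite path, along which the finitely many hypotheses of the sequent
are repeated, and such a path has room for a computation.

We obtain three results, each for an arbitrary set $\axs$ of the above axioms.
First, we give a necessary and sufficient condition on $\rel$ for the labelled
and refined calculi to be sound (Thm.~\ref{thm:acyclic}). Second, we give a
cut-free calculus, in Simpson's syntax, that derives exactly the valid sequents
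(Thm.~\ref{thm:calculus}). Third, we show that validity of labelled sequents is
decidable exactly when the frame conditions imply $RR^{-1}R\subseteq R$, and
that the original calculi are sound on all graphs for exactly four classes of
frames (Thm.~\ref{thm:classification}). For $\ik$ itself we also settle
decidability graph by graph (Thm.~\ref{thm:ik}).

Sect.~\ref{sec:logic} and~\ref{sec:grammar} contain preliminaries, and
Sect.~\ref{sec:labelled} recalls the labelled calculi. We characterize
soundness in Sect.~\ref{sec:acyclic} and present the new calculus in
Sect.~\ref{sec:calculus}. Sect.~\ref{sec:undec} encodes counter machines along
a cycle, and Sect.~\ref{sec:class} carries out the classification.

%======================================================================
\section{Logical Preliminaries}\label{sec:logic}

Formulae are built from a denumerable set of atoms $p$ as follows:
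\[
A ::= p \mid \bot \mid A\lor A \mid A\land A \mid A\imp A \mid \dia A\mid \Box A.
\]
We abbreviate $(A\imp B)\land(B\imp A)$ by $A\equiv B$. Throughout, $\axs$ is a
possibly infinite set of axioms taken from the table below, where $n,k\in\N$.
Relations are composed from left to right, and $R^0$ is the identity.
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Name & Axiom & Frame condition\\
\hline
D & $\Box A\imp\dia A$ & every point has a successor\\
$\phi(n,k)$ & $(\dia^n\Box A\imp\Box^kA)\land(\dia^kA\imp\Box^n\dia A)$ &
$wR^nu$ and $wR^kv$ imply $uRv$\\
\hline
\end{tabular}
\end{center}
The axioms $\phi(n,k)$ are the HSLs. The axioms T, B, 4, and 5 are $\phi(0,0)$,
$\phi(1,0)$, $\phi(0,2)$, and $\phi(1,1)$. An \emph{$\axs$-frame} is a set with
a binary relation $R$ that meets the conditions of all axioms in $\axs$.

\begin{definition}[$\axs$-model~\cite{PloSti86}]
A \emph{(bi-relational) $\axs$-model} $M=(W,\leq,R,V)$ consists of a non-empty
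$\axs$-frame $(W,R)$, a preorder $\leq$ on $W$, and a monotone map $V$ from
worlds to sets of atoms, such that:
\begin{description}
\item[(F1)] if $aRb$ and $b\leq b'$, then $a'Rb'$ for some $a'\geq a$;
\item[(F2)] if $aRb$ and $a\leq a'$, then $a'Rb'$ for some $b'\geq b$.
\end{description}
Forcing is defined by the usual intuitionistic clauses, together with:
$a\Vdash\dia A$ iff $b\Vdash A$ for some $b$ with $aRb$, and $a\Vdash\Box A$
iff $b\Vdash A$ whenever $a\leq a'$ and $a'Rb$.
\end{definition}

Forcing is persistent along $\leq$. Given a preorder $(S,\preceq)$ and an
$\axs$-frame $U$, their \emph{product} is the set $S\times U$ with
$(s,a)\leq(t,a)$ for $s\preceq t$, and $(s,a)R(s,b)$ for $aRb$. A non-empty
product is an $\axs$-model under any monotone valuation.

%======================================================================
\section{Graph and Grammar Theoretic Preliminaries}\label{sec:grammar}

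A \emph{graph} is a set of vertices with a set of edges $xRy$, and a
\emph{homomorphism} is a map preserving edges. A \emph{cycle} consists of
$\ell\geq1$ distinct vertices $x_0,\dots,x_{\ell-1}$ and distinct edges
$e_0,\dots,e_{\ell-1}$, where each $e_j$ is either $x_jRx_{j+1}$
(\emph{forward}) or $x_{j+1}Rx_j$ (\emph{backward}). Indices are taken modulo
$\ell$, and a loop counts as forward. A \emph{forest} is a graph without
cycles, so its edges may be oriented arbitrarily.

A \emph{propagation path} is a sequence $x_0,c_0,x_1,\dots,c_{\ell-1},x_\ell$
with $\ell\geq0$ such that, for each $i<\ell$, either $c_i=\dia$ and
$x_iRx_{i+1}$, or $c_i=\bd$ and $x_{i+1}Rx_i$. Its \emph{string} is
$c_0\cdots c_{\ell-1}$.

\begin{definition}[$\axs$-grammar~\cite{Lyo21}, Closure]
The grammar $g(\axs)$ has the productions $\dia\longrightarrow\bd^n\dia^k$ and
$\bd\longrightarrow\bd^k\dia^n$ for each $\phi(n,k)\in\axs$. The
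\emph{closure} $\overline G$ of a graph $G$ has the same vertices as $G$, and
has the edge $xRy$ iff the string of some propagation path from $x$ to $y$ in
$G$ is derivable from $\dia$ in $g(\axs)$.
\end{definition}

\begin{lemma}[cf.~\cite{Lyo21}]\label{lem:closure}
The graph $\overline G$ contains $G$ and meets the condition of each HSL in
$\axs$. Every homomorphism from $G$ to an $\axs$-frame is also a homomorphism
from $\overline G$.
\end{lemma}

\begin{proof}
The productions come in converse pairs. So if the string of a path is derivable
from $\dia$, then that of the reversed path is derivable from $\bd$. If $wR^nu$
and $wR^kv$ in $\overline G$, concatenation therefore gives a path from $u$ to
$v$ in $G$ whose string is derivable from $\bd^n\dia^k$, and hence from $\dia$
when $\phi(n,k)\in\axs$. For the last claim, note that if $s$ rewrites to $t$ in
one step, then two points of an $\axs$-frame joined by a path with string $t$
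are joined by a path with string $s$. \qed
\end{proof}

\begin{definition}[Unravelling]
The vertices of the \emph{unravelling} $\widetilde G$ are the propagation paths
of $G$. Its edges are all those of the forms $\pi\,R\,(\pi,\dia,y)$ and
$(\pi,\bd,y)\,R\,\pi$. We write $\last(\pi)$ for the last vertex of $\pi$.
\end{definition}

Thus $\widetilde G$ is a forest and $\last:\widetilde G\to G$ is a
homomorphism. Each propagation path of $G$ that starts at $\last(\pi)$ is the
image of one that starts at $\pi$ and has the same string.

For maps $h,h'$ into a model, $h\leq h'$ is meant pointwise.

\begin{lemma}[Lifting, cf.~\cite{Sim94}]\label{lem:lifting}
Let $h$ be a homomorphism from a forest to a model, and let $h(x)\leq a$. Then
there is a homomorphism $h'\geq h$ with $h'(x)=a$.
\end{lemma}

\begin{proof}
On the component of $x$, define $h'$ by recursion on the distance from $x$,
using (F1) or (F2) on the unique edge by which a new vertex is reached. On the
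other components let $h'=h$. \qed
\end{proof}

%======================================================================
\section{Labelled Sequent Systems}\label{sec:labelled}

A \emph{labelled sequent over $\rel$} is an expression $\rel,\Gamma\vdash w:A$,
where $\rel$ is a finite multiset of relational atoms $uRv$ between labels and
$\Gamma$ is a finite multiset of labelled formulae $u:B$. We regard $\rel$ as a
graph on the labels occurring in it, ignoring repeated atoms.

\begin{definition}[Validity~\cite{Lyo21}]
An \emph{interpretation} $I$ maps labels to worlds of a model. It
\emph{satisfies} $uRv$ if $I(u)RI(v)$, and $u:B$ if $I(u)\Vdash B$. A model is a
\emph{countermodel} to $\rel,\Gamma\vdash w:A$ if some interpretation in it
satisfies $\rel$ and $\Gamma$ but not $w:A$. A sequent is \emph{$\axs$-valid}
if no $\axs$-model is a countermodel to it.
\end{definition}

\begin{figure}[t]
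\hrule\small
\begin{gather*}
\ru{}{\Theta,w:p\vdash w:p}{(id)}\qquad
\ru{}{\Theta,w:\bot\vdash v:C}{(\bot_l)}\qquad
\ru{\Theta,wRu\vdash v:C}{\Theta\vdash v:C}{(d)^\dag}\\[4pt]
\ru{\Theta,w:A,w:B\vdash v:C}{\Theta,w:A\land B\vdash v:C}{(\land_l)}\qquad
\ru{\Theta\vdash w:A\quad\Theta\vdash w:B}{\Theta\vdash w:A\land B}{(\land_r)}\\[4pt]
\ru{\Theta,w:A\vdash v:C\quad\Theta,w:B\vdash v:C}{\Theta,w:A\lor B\vdash v:C}{(\lor_l)}\qquad
\ru{\Theta\vdash w:A_i}{\Theta\vdash w:A_1\lor A_2}{(\lor_r)}\\[4pt]
\ru{\Theta,w:A\imp B\vdash w:A\quad\Theta,w:B\vdash v:C}{\Theta,w:A\imp B\vdash v:C}{(\imp_l)}\qquad
\ru{\Theta,w:A\vdash w:B}{\Theta\vdash w:A\imp B}{(\imp_r)}\\[4pt]
\ru{\Theta,wRu,u:A\vdash v:C}{\Theta,w:\dia A\vdash v:C}{(\dia_l)^\dag}\qquad
\ru{\Theta,wRu\vdash u:A}{\Theta\vdash w:\Box A}{(\Box_r)^\dag}\\[4pt]
\ru{\Theta\vdash u:A}{\Theta\vdash w:\dia A}{(p_\dia)^\ddag}\qquad
\ru{\Theta,w:\Box A,u:A\vdash v:C}{\Theta,w:\Box A\vdash v:C}{(p_\Box)^\ddag}
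\end{gather*}
\hrule
\caption{The calculus $\ikal$, where $\Theta$ stands for $\rel,\Gamma$. The
rule $(d)$ is present iff $\mathrm{D}\in\axs$. Condition $\dag$: $u$ differs
from $w$ and is absent from the conclusion. Condition $\ddag$: $wRu$ is an edge
of the closure of $\rel$, taken as a graph on all labels.}
\label{fig:rules}
\end{figure}

Fig.~\ref{fig:rules} shows the refined calculus $\ikal$ of~\cite{Lyo21}.
Simpson's calculus $\lika$, in the form given in~\cite{Lyo21}, differs in two
respects. It permits $(p_\dia)$ and $(p_\Box)$ only when $wRu\in\rel$, and for
each $\phi(n,k)\in\axs$ it has a structural rule $(S_{n,k})$ which, read
bottom-up, adds $uRv$ when $wR^nu$ and $wR^kv$ hold in $\rel$. We call a
calculus \emph{sound on $\rel$} if every sequent over $\rel$ that it derives is
$\axs$-valid.

\begin{example}\label{ex:loop}
Let $\axs=\emptyset$. Both calculi derive $wRw\vdash w:p\imp\dia p$, using
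$(id)$, $(p_\dia)$, and $(\imp_r)$. Take worlds $a,b,c$ with $a\leq b$,
$a\leq c$, and $R=\{(a,a),(b,c),(c,b)\}$, and let $p$ hold at $b$ only.
Conditions (F1) and (F2) hold, and $b$ forces $p$ but not $\dia p$. So the
sequent fails when $w$ is interpreted as $a$.
\end{example}

%======================================================================
\section{Acyclicity and Soundness}\label{sec:acyclic}

Some cycles are harmless, because the frame conditions restore them after they
have been cut open. The next definition makes this precise.

\begin{definition}[$\axs$-acyclic]
A finite graph $\rel$ is \emph{$\axs$-acyclic} if there are a finite forest
$\tree$, a homomorphism $f:\tree\to\rel$, and a map $\sigma$ from the vertices
of $\rel$ to those of $\tree$ such that:
\begin{itemize}
\item $f(\sigma(x))=x$ for every vertex $x$ of $\rel$;
\item for every homomorphism $h$ from $\tree$ to an $\axs$-frame,
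$h\circ\sigma$ is a homomorphism from $\rel$.
\end{itemize}
\end{definition}

\begin{example}\label{ex:acyclic}
Forests are $\axs$-acyclic for all $\axs$. If $\axs=\emptyset$, then taking $h$
to be the identity shows that $\sigma$ embeds $\rel$ into $\tree$. So the
$\emptyset$-acyclic graphs are exactly the finite forests. The triangle
$wRu,uRv,wRv$ is $\{4\}$-acyclic. The loop $wRw$ is $\{5\}$-acyclic, as
witnessed by the forest $w'Rw$.
\end{example}

To prove that acyclicity is necessary, we pass through a local-to-global
property of the kind that characterizes acyclic database
schemes~\cite{BFMY83}. For subsets $P,Q$ of a frame, write $P\widehat RQ$ if
each member of $P$ has a successor in $Q$ and each member of $Q$ has a
predecessor in $P$. This is the power structure associated with arc consistency
in constraint satisfaction~\cite{FedVar98}.

\begin{definition}[Family, Selection]
An \emph{$\rel$-family} in a frame $U$ assigns a non-empty set $P_x\subseteq U$
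to each vertex $x$ of $\rel$, so that $P_x\widehat RP_y$ for all $xRy\in\rel$.
A \emph{selection} is a homomorphism $\sigma:\rel\to U$ with
$\sigma(x)\in P_x$ for all $x$.
\end{definition}

\begin{definition}[Power Model]
The \emph{power model} $\widehat M$ extends $M=(W,\leq,R,V)$ with a new world
for each non-empty $P\subseteq W$. Accessibility between new worlds is
$\widehat R$, and there are no edges between old and new worlds. The worlds
above $P$ are $P$ itself and the old worlds that lie above some member of $P$.
Finally, $V(P):=\bigcap_{a\in P}V(a)$.
\end{definition}

In Example~\ref{ex:loop}, the world $a$ plays the role of $\{b,c\}$.

\begin{lemma}\label{lem:power}
If $M$ is an $\axs$-model, then so is $\widehat M$, and old worlds force the
same formulae in both. If all members of $P$ force $B$, then $P$ forces $B$ in
each of the following cases:
\begin{enumerate}
\item[(a)] $B$ is generated by $H::=p\mid A\imp H\mid\Box H$, with $A$ arbitrary;
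\item[(b)] $B$ is $q\imp A$, and some member of $P$ does not force the atom $q$.
\end{enumerate}
\end{lemma}

\begin{proof}
The extended order is a preorder and $V$ is monotone. For (F2), let
$P\widehat RQ$ and $a\leq a'$ with $a\in P$. Choose $b\in Q$ with $aRb$. By (F2)
in $M$ there is $b'\geq b$ with $a'Rb'$, and then $Q\leq b'$. The argument for
(F1) is symmetric. If $R$ is serial, then $P$ is $\widehat R$-related to the set
of all successors of its members. Suppose that $\phi(n,k)\in\axs$,
$O\widehat R^nP$, and $O\widehat R^kQ$. Given $b\in P$, we find $a\in O$ with
$aR^nb$, and then $c\in Q$ with $aR^kc$, so that $bRc$. In the same way each
$c\in Q$ has a predecessor in $P$. Hence $P\widehat RQ$. Forcing at old worlds
is unchanged, since neither relation leads from an old world to a new one.

We prove (a) by induction on $H$, for all $P$. Atoms are immediate. For
$A\imp H$, only the world $P$ itself needs checking. If $P$ forces $A$, then its
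members force $A$ by persistence, hence $H$, and the induction hypothesis
applies. For $\Box H$, only the successors $Q$ of $P$ need checking, and every
member of such a $Q$ forces $H$ because it has a predecessor in $P$. In case
(b), $P$ does not force $q$. \qed
\end{proof}

\begin{theorem}[Soundness Criterion]\label{thm:acyclic}
For each of the calculi $\lika$ and $\ikal$, and each finite set $\rel$ of
relational atoms, the following are equivalent:
\begin{enumerate}
\item[(1)] the calculus is sound on $\rel$;
\item[(2)] every $\rel$-family in an $\axs$-frame has a selection;
\item[(3)] $\rel$ is $\axs$-acyclic.
\end{enumerate}
\end{theorem}

\begin{proof}
$(1)\Rightarrow(2)$. Let $X$ be the set of vertices of $\rel$, and let $(P_x)$
be an $\rel$-family in an $\axs$-frame $U$. It suffices to find a selection on
each connected component. Fix a propagation path
$x_0,c_0,\dots,c_{\ell-1},x_\ell$ that traverses every edge of the component.
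We write a sequent whose derivation follows this path, marks each vertex on
the first visit, and checks the mark on later visits. Take distinct atoms
$m_x,p_x$ for $x\in X$ and $r_i$ for $i<\ell$. Put $H_\ell:=p_{x_\ell}$ and, by
downward recursion,
\[
G_i:=\begin{cases}
p_{x_i}\imp H_i & \text{if } x_i\notin\{x_j\mid j<i\},\\
p_{x_i}\land H_i & \text{otherwise,}
\end{cases}
\quad
H_i:=\begin{cases}
\dia(m_{x_{i+1}}\land G_{i+1}) & \text{if } c_i=\dia,\\
r_i & \text{if } c_i=\bd.
\end{cases}
\]
Let $\Gamma$ consist of $x:m_x$ for $x\in X$, and of
$x_{i+1}:G_{i+1}\imp\Box r_i$ for each $i$ with $c_i=\bd$.

Let $\Delta_i:=\{x_j:p_{x_j}\mid j<i\}$. By downward induction, both calculi
derive $\rel,\Gamma,\Delta_i\vdash x_i:G_i$. Indeed, by $(\imp_r)$, or by
$(\land_r)$ and $(id)$, this sequent reduces to
$\rel,\Gamma,\Delta_{i+1}\vdash x_i:H_i$, which is initial if $i=\ell$. If
$c_i=\dia$, we use $(p_\dia)$, $(\land_r)$, $(id)$, and the induction
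hypothesis. If $c_i=\bd$, we apply $(\imp_l)$ to
$x_{i+1}:G_{i+1}\imp\Box r_i$. The left premise is the induction hypothesis, and
the right premise follows by $(p_\Box)$ and $(id)$. By (1), the sequent
$\rel,\Gamma\vdash x_0:G_0$ is therefore $\axs$-valid.

Let $S$ be the power set of $X\times U$, ordered by inclusion. Let $M$ be the
product $S\times U$ in which $(s,a)$ forces
\begin{itemize}
\item $m_x$ iff $a\in P_x$, and $p_x$ iff $(x,a)\in s$;
\item $r_i$ iff $(s,b)\Vdash G_{i+1}$ for some $b\in P_{x_{i+1}}$ with $bRa$.
\end{itemize}
The last clause is a downward recursion, as $G_{i+1}$ contains $r_j$ only for
$j>i$, and it is monotone by persistence. For each $x:B\in\Gamma$, the formula
$B$ holds throughout $S\times P_x$. By Lem.~\ref{lem:power}(a), the
interpretation $x\mapsto S\times P_x$ in $\widehat M$ satisfies $\rel$ and
$\Gamma$. So $S\times P_{x_0}$ forces $G_0$, and so does $(\emptyset,a_0)$ for
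any chosen $a_0\in P_{x_0}$.

We now choose $a_i\in P_{x_i}$ so that $s_i:=\{(x_j,a_j)\mid j<i\}$ is a
function and $(s_i,a_i)\Vdash G_i$. Suppose that this holds for $i$. If $x_i$
has been visited before, then $G_i$ gives $(x_i,a_i)\in s_i$. Whether or not it
has, $s_{i+1}$ is a function and $(s_{i+1},a_i)\Vdash H_i$. For $i<\ell$, this
supplies a suitable $a_{i+1}$, with $a_iRa_{i+1}$ if $c_i=\dia$ and
$a_{i+1}Ra_i$ if $c_i=\bd$. Since the path traverses every edge, $s_{\ell+1}$ is
a selection on the component.

\smallskip
$(2)\Rightarrow(3)$. Let $G$ be the unravelling $\widetilde\rel$; if
$\mathrm D\in\axs$, attach to each of its vertices an infinite outgoing ray of
new vertices. By Lem.~\ref{lem:closure}, $\overline G$ is an $\axs$-frame. The
sets $\last^{-1}(x)$ form an $\rel$-family in it, so there is a selection
$\sigma$. For each $xRy\in\rel$, choose a propagation path in $G$ witnessing
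the edge $\sigma(x)R\sigma(y)$ of $\overline G$. Let $\tree$ be the subgraph of
$\widetilde\rel$ induced by those of its vertices that lie on the chosen paths,
and let $f$ be the restriction of $\last$. A homomorphism $h$ from $\tree$ to an
$\axs$-frame extends, by seriality, to any rays attached to $\tree$. It is then
defined on all the chosen paths, and Lem.~\ref{lem:closure} shows that
$h\circ\sigma$ is a homomorphism.

\smallskip
$(3)\Rightarrow(1)$. Say that $\rel$ \emph{lifts} if, whenever $I$ satisfies
$\rel$ in an $\axs$-model and $I(x)\leq a$, some $J\geq I$ satisfies $\rel$ and
has $J(x)=a$. This is trivial for labels $x$ outside $\rel$. An $\axs$-acyclic
graph lifts: apply Lem.~\ref{lem:lifting} to $I\circ f$ at $\sigma(x)$, obtaining
$h'$, and let $J$ be $h'\circ\sigma$ on the labels of $\rel$ and $I$ elsewhere.

If the graph of the conclusion of a rule lifts, then so do the graphs of the
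premises. An atom added by $(S_{n,k})$ is satisfied whenever $\rel$ is. Suppose
instead that $wRu$ is added with $u$ new. To raise a label other than $u$, lift
$\rel$ and then find $J(u)$ by (F2). To raise $u$, find $J(w)$ by (F1) and then
lift $\rel$ at $w$. Hence all graphs in a derivation of a sequent over $\rel$
lift.

Every rule other than $(\imp_r)$ and $(\Box_r)$ preserves $\axs$-validity over
any graph; for the propagation rules this follows from Lem.~\ref{lem:closure}.
Suppose that $I$ falsifies the conclusion of $(\imp_r)$ or $(\Box_r)$. Then some
$a\geq I(w)$ forces $A$ but not $B$, or, respectively, has a successor $b$ that
does not force $A$. Lift $I$ to $J$ with $J(w)=a$, and in the second case reset
$J(u):=b$. By persistence $J$ satisfies $\Gamma$, so it falsifies the premise.
\qed
\end{proof}

%======================================================================
\section{Labelled Sequent Systems for Arbitrary Graphs}\label{sec:calculus}

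The preceding proof locates the failure of soundness in $(\imp_r)$ and
$(\Box_r)$. We restrict these two rules, and add a rule that allows a sequent to
be unravelled before they are applied bottom-up.

\begin{definition}[$\ikau$]
The calculus $\ikau$ is obtained from $\ikal$ by permitting $(\imp_r)$ and
$(\Box_r)$ only when $\rel$ is a forest, and by adding the rule
\[
\ru{\rel',\Gamma'\vdash w:A}{\rel,\Gamma\vdash f(w):A}{(\mathit{fold})}
\]
where $f$ maps labels to labels, and $f(\rel')\subseteq\rel$ and
$f(\Gamma')\subseteq\Gamma$ as sets.
\end{definition}

Weakening, contraction, and renaming are instances of $(\mathit{fold})$. The
calculus has no cut rule and has the subformula property.

\begin{theorem}[$\ikau$ Soundness and Completeness]\label{thm:calculus}
A labelled sequent, over any graph, is derivable in $\ikau$ iff it is
$\axs$-valid.
\end{theorem}

\begin{proof}
If $I$ falsifies the conclusion of $(\mathit{fold})$, then $I\circ f$ falsifies
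its premise. The other rules were treated above, so the calculus is sound.

For completeness, a \emph{context} $\Theta$ is a countable graph with a set of
labelled formulae on its vertices; we draw the vertices from a fixed
uncountable set. Write $\Theta\rhd u:A$ if $\rel,\Gamma\vdash u:A$ is derivable,
up to renaming, for some finite part $\rel,\Gamma$ of $\Theta$. As
$(\mathit{fold})$ provides weakening and contraction, $\rhd$ is closed under all
rules. Call $\Theta$ \emph{saturated} if it contains no $u:\bot$ and:
\begin{itemize}
\item with $u:B\land C$ it contains both of $u:B$ and $u:C$, and with
$u:B\lor C$ at least one of them;
\item if $u:B\imp C\in\Theta$ and $\Theta\rhd u:B$, then $u:C\in\Theta$;
\item with $u:\dia B$ it contains $uRv$ and $v:B$ for some $v$;
\item if $u:\Box B\in\Theta$ and $uRv$ is an edge of the closure
$\overline\Theta$, then $v:B\in\Theta$;
\item if $\mathrm D\in\axs$, then every vertex has a successor.
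\end{itemize}
If $\Theta\not\rhd w:A$, then the same holds of some saturated extension of
$\Theta$. Indeed, the left rules, $(p_\Box)$, and $(d)$ show that any one
instance of these requirements can be met while keeping $w:A$ underivable. Each
instance is triggered by a finite part of the context, so a fair enumeration
meets them all in $\omega$ steps. The union does not derive $w:A$, and by
$(\bot_l)$ it contains no $u:\bot$.

Define a model whose worlds are the pairs $(\Theta,u)$ with $\Theta$ saturated
and $u$ a vertex of $\Theta$. Such a world \emph{contains} $B$ if
$u:B\in\Theta$, and its valuation is the set of atoms it contains. Put
$(\Theta,u)R(\Theta,v)$ for each edge $uRv$ of $\overline\Theta$. Call a
relation $Z$ between worlds a \emph{simulation} if, whenever $aZa'$, the world
$a'$ contains all formulae that $a$ contains, each successor of $a$ is
$Z$-related to a successor of $a'$, and each predecessor of $a$ is $Z$-related
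to a predecessor of $a'$. Let $\leq$ be the greatest simulation. It is a
preorder satisfying (F1) and (F2), so by Lem.~\ref{lem:closure} we have an
$\axs$-model.

Let $\widetilde\Theta$ be the unravelling of $\Theta$, with $\pi:B$ added
whenever $\last(\pi):B\in\Theta$. If $\Theta$ and
$\Theta'\supseteq\widetilde\Theta$ are saturated, then
\begin{equation}\label{eq:sim}
(\Theta,\last(\pi))\leq(\Theta',\pi)
\quad\text{for all vertices $\pi$ of $\widetilde\Theta$.}
\end{equation}
These pairs do form a simulation, because a path witnessing an edge of
$\overline\Theta$ from or to $\last(\pi)$ is the image of a path from or to
$\pi$ with the same string.

We prove by simultaneous induction on $A$ that
\[
\text{(i) } u:A\in\Theta \text{ implies } (\Theta,u)\Vdash A,\qquad
\text{(ii) } (\Theta,u)\Vdash A \text{ implies } \Theta\rhd u:A.
\]
For atoms, $\bot$, $\land$, $\lor$, and $\dia$, claim (i) follows from
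saturation, and claim (ii) from $(id)$, $(\land_r)$, $(\lor_r)$, and $(p_\dia)$.
For (i) with $A=B\imp C$, let $(\Theta',u')\geq(\Theta,u)$ force $B$. This world
contains $B\imp C$, and $\Theta'\rhd u':B$ by (ii). So it contains $C$, and
forces $C$ by (i). For (i) with $A=\Box B$, every world above $(\Theta,u)$
contains $\Box B$, so its successors contain and force $B$.

For the remaining cases of (ii), suppose that $\Theta\not\rhd u:A$, and let
$\pi$ be the empty path at $u$. By $(\mathit{fold})$ we have
$\widetilde\Theta\not\rhd\pi:A$, and the graph of $\widetilde\Theta$ is a
forest. If $A=B\imp C$, then $(\imp_r)$ gives
$\widetilde\Theta,\pi:B\not\rhd\pi:C$. In a saturated extension $\Theta'$ that
does not derive $\pi:C$, the world $(\Theta',\pi)$ forces $B$ but not $C$. If
$A=\Box B$, then $(\Box_r)$ gives $\widetilde\Theta,\pi Rv\not\rhd v:B$ for a
new vertex $v$. In a saturated extension $\Theta'$ that does not derive $v:B$,
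the world $(\Theta',\pi)$ has a successor that does not force $B$. In both
cases $(\Theta,u)\not\Vdash A$, by~\eqref{eq:sim}.

Finally, if $\rel,\Gamma\vdash w:A$ is not derivable, extend $\rel,\Gamma$ to a
saturated $\Theta$ with $\Theta\not\rhd w:A$. Interpreting each label $x$ of the
sequent as $(\Theta,x)$ falsifies it. \qed
\end{proof}

%======================================================================
\section{Undecidability}\label{sec:undec}

We first describe computations by a propositional formula that is repeated
along a line, and then let a cycle produce the line. Numbers are represented on
the Rieger-Nishimura ladder~\cite{Nis60}. Representing counters by
intuitionistic formulae is a familiar technique for proving
undecidability~\cite{ChaZak97}.

A \emph{two-counter machine} $\mach$ has finitely many states, including an
initial state $q_0$ and a halting state. Every non-halting state has one
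instruction, which for some $k\in\{1,2\}$ is either ``increment counter $k$ and
go to $s$'', or the test ``if counter $k$ is zero, go to $s$; otherwise
decrement it and go to $t$''. Whether $\mach$ halts when started with both
counters at zero is a $\Sigma^0_1$-complete problem~\cite{Min67}.

We use four \emph{registers} $1^+,1^-,2^+,2^-$, which never decrease. Register
$k^+$ counts the increments of counter $k$, and $k^-$ counts its decrements. Let
$\mathit{At}$ consist of an atom $z$, an atom for each state, and atoms
$a_\rho,b_\rho$ for each register $\rho$. Each $p\in\mathit{At}$ has a separate
copy $p'$, which stands for its value at the next step. For a state $s$ and a
set $Y$ of registers, define
\begin{align*}
N(s,Y):={}& s'\land(z'\equiv z)\land
\bigwedge_{\rho\notin Y}\big((a_\rho'\equiv a_\rho)\land(b_\rho'\equiv b_\rho)\big)\\
&\land\bigwedge_{\rho\in Y}\big((a_\rho'\equiv(a_\rho\lor b_\rho))\land
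(b_\rho'\equiv(b_\rho\imp a_\rho))\big).
\end{align*}
Let $E_k:=a_{k^+}\imp a_{k^-}$. For each state $q$, let $C_q$ be $\bot$ if $q$
is the halting state, $N(s,\{k^+\})$ if its instruction is an increment, and
\[
\big((b_{k^-}\imp a_{k^-})\imp z\big)\land
\Big(\big(E_k\land N(s,\emptyset)\big)\lor
\big((E_k\imp z)\land N(t,\{k^-\})\big)\Big)
\]
if its instruction is a test. Put
\[
\Run:=\bigwedge_q(q\imp C_q),\qquad
\Init:=q_0\land\bigwedge_\rho\big((a_\rho\equiv a_{1^+})\land(b_\rho\equiv b_{1^+})\big).
\]
Take further atoms $p^i$ for $p\in\mathit{At}$ and $i\in\Z$. We write $B^i$ for
the result of replacing each $p$ in $B$ by $p^i$ and each $p'$ by $p^{i+1}$.

\begin{lemma}\label{lem:machine}
\begin{enumerate}
\item[(a)] If $\mach$ halts, then every world of an intuitionistic Kripke model
that forces $\Init^0$ and all $\Run^i$ with $i\geq0$ also forces $z^0$.
\item[(b)] If $\mach$ does not halt, then there is a Kripke model $K$ in which
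$\Init^0$ and all $\Run^i$ with $i\in\Z$ hold everywhere, the atoms $p^i$ with
$i<0$ hold nowhere, and $z^0$ fails at some world $o$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose that $o$ forces the given formulae but not $z^0$. Define
\[
\alpha_0:=a^0_{1^+},\quad\beta_0:=b^0_{1^+},\quad
\alpha_{n+1}:=\alpha_n\lor\beta_n,\quad\beta_{n+1}:=\beta_n\imp\alpha_n.
\]
We claim that if $\mach$ is in state $q$ after $i$ steps, with register values
$n_\rho$, then $o$ forces $q^i$, $z^i\equiv z^0$,
$a^i_\rho\equiv\alpha_{n_\rho}$, and $b^i_\rho\equiv\beta_{n_\rho}$. For $i=0$
this follows from $\Init^0$. If the claim holds for $i$, then $o$ forces $C_q^i$
but not $z^i$. For an increment, this gives the claim for $i+1$. For a test, we
check that $o$ forces the correct disjunct.
\begin{itemize}
\item If $n_{k^+}=n_{k^-}$, then $o$ forces $E_k^i$, and hence does not force
$E_k^i\imp z^i$. So the first disjunct holds.
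\item Let $n_{k^+}>n_{k^-}=n$. Then $\beta_n$ implies $\alpha_{n_{k^+}}$
intuitionistically. If $o$ forced $E_k^i$, it would force $\beta_n\imp\alpha_n$,
and hence $z^i$ by the first conjunct of $C_q^i$. So the second disjunct holds.
\end{itemize}
On reaching the halting state we obtain $o\Vdash\bot$, a contradiction.

(b) The worlds of $K$ are the natural numbers and a least world $o$. For
$m,n\in\N$, put $m\preceq n$ iff $m=n$ or $m\geq n+2$. The sets
\[
A_n:=\{0,\dots,n\},\qquad B_n:=\{0,\dots,n-1\}\cup\{n+1\}
\]
are upward closed, and $A_n\cup B_n=A_{n+1}$. Since $B_n\setminus A_n=\{n+1\}$,
the Heyting implication from $B_n$ to $A_n$ consists of the worlds $m$ with
$m\not\preceq n+1$, and so equals $B_{n+1}$.

For $i\geq0$, let $\mach$ be in state $q$ with register values $n_\rho$ after
$i$ steps. Make $q^i$ true everywhere and the other state atoms with index $i$
true nowhere. Interpret $z^i$, $a_\rho^i$, and $b_\rho^i$ as $\N$, $A_{n_\rho}$,
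and $B_{n_\rho}$. Atoms with negative index hold nowhere, so $\Run^i$ holds
trivially for $i<0$.

Both $\Init^0$ and the formula $N(\cdot,\cdot)^i$ describing the actual step of
$\mach$ hold everywhere. It remains to consider tests. Note that $C\imp z^i$
holds everywhere as soon as $C$ fails at $o$. This gives the first conjunct of
$C_q^i$, since $o\notin B_{n+1}$ for all $n$. If the counter is zero, then
$E_k^i$ holds everywhere. Otherwise $E_k^i$ fails at $o$, and $E_k^i\imp z^i$
holds everywhere. \qed
\end{proof}

Now fix a graph $\rel$ and a cycle in it, with vertices $x_j$ and edges $e_j$.
Take new atoms $m_0,\dots,m_{\ell-1}$, again indexed modulo $\ell$. We let
$\Lambda_\mach$ be the sequent $\rel,\Gamma\vdash x_0:\Init\imp z$, where for
each $j$ and each $p\in\mathit{At}$ the multiset $\Gamma$ contains $x_j:m_j$,
$x_j:\Run$, and
\begin{equation}\label{eq:channel}
\begin{array}{lll}
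x_j:p'\imp\Box(m_{j+1}\imp p),\ \ & x_j:\dia(m_{j+1}\land p)\imp p'
& \ \text{if $e_j$ is forward;}\\[2pt]
x_{j+1}:p\imp\Box(m_j\imp p'), & x_{j+1}:\dia(m_j\land p')\imp p
& \ \text{if $e_j$ is backward.}
\end{array}
\end{equation}

\begin{definition}[Unwinding]
An \emph{unwinding} of the cycle in a frame $U$ consists of an $\rel$-family
$(P_x)$ in $U$ and distinct points $c_i$, for $i\in\Z$, such that
$P_{x_j}=\{c_{j+\ell t}\mid t\in\Z\}$ for each $j$ and, for all $i\in\Z$:
\begin{itemize}
\item if $e_i$ is forward, then $c_{i+1}$ is the unique successor of $c_i$ in
$P_{x_{i+1}}$;
\item if $e_i$ is backward, then $c_i$ is the unique successor of $c_{i+1}$ in
$P_{x_i}$.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:undec}
Suppose that a cycle of $\rel$ has an unwinding in an $\axs$-frame. Then
$\Lambda_\mach$ is $\axs$-valid iff $\mach$ halts. Consequently,
$\axs$-validity of sequents over $\rel$ is undecidable, and some sequent over
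$\rel$ is not $\axs$-valid although it has no finite countermodel.
\end{theorem}

\begin{proof}
Suppose that $\mach$ halts, and let $I$ satisfy $\rel,\Gamma$ in any
bi-relational model. Consider all sequences $\mathbf w=(w_i)_{i\in\N}$ of worlds
such that $w_i\geq I(x_i)$, and such that $w_iRw_{i+1}$ if $e_i$ is forward and
$w_{i+1}Rw_i$ if $e_i$ is backward. Ordered pointwise, they form a Kripke model,
in which we let $\mathbf w$ force $p^i$ iff $w_i\Vdash p$. By persistence and
the formulae~\eqref{eq:channel}, $w_i\Vdash p'$ iff $w_{i+1}\Vdash p$. By
Lem.~\ref{lem:lifting}, applied to an infinite oriented path, every world above
$w_i$ is the $i$th entry of a sequence above $\mathbf w$. Induction on $B$
therefore shows, for each modality-free $B$ over $\mathit{At}$ and its primed
copy, that
\[
\mathbf w\Vdash B^i\quad\text{iff}\quad w_i\Vdash B.
\]
In particular, all $\Run^i$ with $i\geq0$ hold everywhere. Let $v\geq I(x_0)$
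force $\Init$. Lifting the sequence $(I(x_i))_{i\in\N}$ gives $\mathbf w$ with
$w_0=v$. By Lem.~\ref{lem:machine}(a), $\mathbf w\Vdash z^0$, so $v\Vdash z$.
Hence $\Lambda_\mach$ has no countermodel at all.

Suppose that $\mach$ does not halt. Take $K$ from Lem.~\ref{lem:machine}(b) and
an unwinding in an $\axs$-frame $U$. Let $M$ be the product $K\times U$ in which
$(s,c_i)$ forces $m_j$ iff $i$ is congruent to $j$ modulo $\ell$, forces $p$ iff
$s\Vdash p^i$, and forces $p'$ iff $s\Vdash p^{i+1}$. No atom holds at any other
world. For each $x:B\in\Gamma$, the formula $B$ holds throughout $K\times P_x$;
for~\eqref{eq:channel} this uses the uniqueness of successors in an unwinding.

Interpret each $x$ as the world $K\times P_x$ of $\widehat M$. This satisfies
$\rel$. It satisfies $x_j:\Run$ by Lem.~\ref{lem:power}(b), since no state atom
holds at $(s,c_i)$ for $i<0$, and it satisfies the rest of $\Gamma$ by
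Lem.~\ref{lem:power}(a). The world $(o,c_0)$ lies above $K\times P_{x_0}$ and
forces $\Init$ but not $z$. So $\Lambda_\mach$ is not $\axs$-valid.

Finally, the machines $\mach$ for which $\Lambda_\mach$ has a finite
bi-relational countermodel form a recursively enumerable set of non-halting
machines. This set must omit some non-halting machine. \qed
\end{proof}

For finite $\axs$, Thm.~\ref{thm:calculus} shows that the undecidable problem in
Thm.~\ref{thm:undec} is $\Sigma^0_1$-complete.

%======================================================================
\section{Classification}\label{sec:class}

The \emph{crown} is the cycle $x_0Rx_1,\ x_2Rx_1,\ x_2Rx_3,\ x_0Rx_3$. A
\emph{fence frame} is a frame containing $\Z$ in which, for even $i$ and odd
$j$, we have $iRj$ iff $|i-j|=1$. In a fence frame, the points $c_i:=i$ and the
sets $P_{x_j}:=j+4\Z$ form an unwinding of the crown. This family has no
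selection, since two distinct even numbers never have two common odd
successors.

A frame is \emph{difunctional} if $RR^{-1}R\subseteq R$, that is, if any two
points with a common successor have the same successors. A fence frame is not
difunctional. For $m\geq1$, a frame is \emph{$m$-periodic} if
$R^{-1}R\subseteq R^m$ and $R^{m+1}\subseteq R$. Such a frame is difunctional.

\begin{lemma}\label{lem:alternative}
Either some $\axs$-frame is a fence frame, or there is an $m\geq1$ such that all
$\axs$-frames are $m$-periodic.
\end{lemma}

\begin{proof}
Let $H$ be the set of pairs $(n,k)\neq(0,1)$ with $\phi(n,k)\in\axs$; the
condition for $(0,1)$ is trivial. Let $F:=\{(i,i\pm1)\mid i\text{ even}\}$, let
$O$ be the set of odd integers, and let $\mathrm{id}$ be the identity on $\Z$.
In each row of the following table, the assumption ensures that the displayed
relation gives a fence frame that is an $\axs$-frame. The last four relations
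are serial.
\begin{center}\small
\begin{tabular}{|c|l|l|l|}
\hline
& Assumption on all $(n,k)\in H$ & Relation & Reason\\
\hline
1 & $\max(n,k)\geq2$, and $\mathrm D\notin\axs$ & $F$ & $R^2$ is empty\\
2 & $n,k\geq1$ & $F\cup(O\times O)$ & successors lie in $O$\\
3 & $n=0$ & $F\cup\mathrm{id}$ & $R$ is a preorder\\
4 & $n+k\leq1$ & $F\cup F^{-1}\cup\mathrm{id}$ & T and B hold\\
5 & $k\geq2$ & $F\cup((\Z\cup\{\infty\})\times\{\infty\})$ &
$R^k$ leads only to $\infty$\\
\hline
\end{tabular}
\end{center}
Suppose that all five assumptions fail, and consider any $\axs$-frame. By row~1,
$\axs$ contains one of D, T, B, and 5. Hence every point with a predecessor has
a successor, and each edge extends to arbitrarily long directed paths. Note
also that $R^{-1}R\subseteq R^m$ implies $uR^mu$ for each $u$ with a
predecessor, and therefore implies
\begin{equation}\label{eq:pad}
R^j\subseteq R^{j+m}\quad\text{for all } j\geq1.
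\end{equation}

\emph{Case 1: $H$ contains $(0,0)$ or $(1,0)$.} Then $R$ is symmetric. For
$(0,0)$, this holds because row~3 gives $(n,k)\in H$ with $n\geq1$, and by
reflexivity $wRu$ implies $wR^nu$ and $wR^kw$. Take $m=2$, so that
$R^{-1}R=R^m$. Row~4 and symmetry give $R^j\subseteq R$ for some $j\geq2$.
By~\eqref{eq:pad}, either $R^2\subseteq R$ or $R^3\subseteq R$, and the former
implies the latter.

\emph{Case 2: $H$ contains $(n,0)$ with $n\geq2$.} Then $R^n\subseteq R^{-1}$.
Given $wRu$, choose $v$ with $uR^{n-1}v$; then $vRw$, and so $uR^nw$. Hence
$R^{-1}=R^n$ and $R=(R^{-1})^n=R^{n^2}$. Take $m=n+1$, so that $R^{-1}R=R^m$.
Since $n^2=(m+1)+(n-2)m$, \eqref{eq:pad} gives $R^{m+1}\subseteq R$.

\emph{Case 3: $H$ contains no pair $(n,0)$.} Row~2 gives $(0,k)\in H$ with
$k\geq2$, and row~5 gives $(n,1)\in H$ with $n\geq1$. Take $m=n$. Given $wRu$
and $wRu'$, choose $v$ with $uR^{n-1}v$; then $vRu'$. So
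$R^{-1}R\subseteq R^m$. By~\eqref{eq:pad} and $m$ applications of
$R^k\subseteq R$, we get $R^{m+1}\subseteq R^{1+m(k-1)}\subseteq R$. \qed
\end{proof}

Periodic frames have a simple shape. Call the non-empty successor sets $R(a)$
of an $m$-periodic frame its \emph{blocks}. Distinct blocks are disjoint by
difunctionality. Since $R^{-1}RR\subseteq R^{m+1}\subseteq R$, all members of a
block $C$ have the same set of successors, which we denote by $C^+$. As $cR^mc$
for $c\in C$, the set $C^+$ is a block, and the $m$th iterate of $C\mapsto C^+$
is the identity. In particular this map is a permutation of the blocks, whence
\begin{equation}\label{eq:block}
b\in C\quad\text{iff}\quad b\text{ has a predecessor and }R(b)=C^+.
\end{equation}

The next lemma extends to labelled sequents the finite model properties of
$\mathsf{IS5}$~\cite{Ono77} and of $\ik$~\cite{Sim94}. Its second part adapts
Simpson's use of trees of bounded depth.

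\begin{lemma}\label{lem:fmp}
Let $\Lambda$ be a sequent over $\rel$ that is not $\axs$-valid. Suppose that
(a) all $\axs$-frames are $m$-periodic, or that (b) $\axs=\emptyset$ and $\rel$
is a forest. Then $\Lambda$ fails in a finite $\axs$-model, whose size has a
bound computable from $\Lambda$ (and $m$).
\end{lemma}

\begin{proof}
Let $I$ falsify $\Lambda$ in an $\axs$-model $M$. Let $\Sigma$ be the set of
subformulae of $\Lambda$, and put $\tp(a):=\{B\in\Sigma\mid a\Vdash B\}$.

(a) Let $\tau(a)$ record $\tp(a)$ and whether $a$ has a predecessor. For a block
$C$, put $\mathit{in}(C):=\{\tau(b)\mid R(b)=C\}$. The \emph{profile} of $a$
consists of $\tau(a)$ and, if $R(a)\neq\emptyset$, of the sequence
$(\mathit{in}(R^j(a)))_{j\geq1}$. This sequence has period $m$, so there are at
most $t(1+2^{tm})$ profiles, where $t=2^{|\Sigma|+1}$. Write $a\sim a'$ if $a$
and $a'$ have the same profile. We show that $\sim$ is a bisimulation for both
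$R$ and $R^{-1}$. Let $a\sim a'$.
\begin{itemize}
\item If $aRb$, then $\tau(b)\in\mathit{in}(R^2(a))=\mathit{in}(R^2(a'))$. So
some $b'$ has $\tau(b')=\tau(b)$ and $R(b')=R^2(a')$. By~\eqref{eq:block},
$a'Rb'$. The sequences of $b$ and $b'$ are those of $a$ and $a'$ shifted by one
place, so $b\sim b'$.
\item If $bRa$, then $R(b)=R^m(a)$. So some $b'$ has $\tau(b')=\tau(b)$ and
$R(b')=R^m(a')$. As $a'$ has a predecessor, $a'\in R^m(a')$, and thus $b'Ra'$.
The sequences are now shifted by $m-1$ places, so $b\sim b'$.
\end{itemize}
On the set of $\sim$-classes, take the image of $R$, the transitive closure of
the image of $\leq$, and the valuation given by the atoms in $\tp$. Any edge of
the quotient can be lifted to $M$, starting from any representative of either
endpoint. This yields (F1) and (F2) for single steps of the new order, and hence
for the order itself. Seriality is inherited, and so is each HSL condition,
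since its two paths can be lifted from a common representative of their origin.

For $B\in\Sigma$, induction shows that $[a]\Vdash B$ iff $B\in\tp(a)$. The case
of $\dia$ uses the bisimulation. An implication or boxed formula in $\tp(a)$
belongs to the type of every class above $[a]$, and is verified there using a
representative. One that is missing from $\tp(a)$ is refuted by the images of
its witnesses in $M$. So $x\mapsto[I(x)]$ falsifies $\Lambda$.

(b) Let $d$ be the greatest modal depth in $\Sigma$. Let $t_0(a)$ be a single
node marked with $\tp(a)$. Let $t_{j+1}(a)$ be the tree whose root is marked
with $\tp(a)$ and which has one immediate subtree for each isomorphism type in
$\{t_j(b)\mid aRb\}$. For an interpretation $J$ satisfying $\rel$, form the
forest $F_J$ from $\rel$ by making each label $x$ of $\Lambda$ the root of a
copy of $t_d(J(x))$. The \emph{level} and the \emph{subtree} of a node refer to
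the attached tree in which it lies. The number and the sizes of these forests
are computably bounded.

Our model is the disjoint union of the distinct forests $F_J$, with the
valuation given by the marks. Put $c\leq c'$ if some homomorphism between the
respective forests sends $c$ to $c'$, preserves levels, and sends each node to
one whose mark includes its own. This is a preorder satisfying (F1) and (F2).

By construction, $J$ extends to a homomorphism $h:F_J\to M$ such that the
subtree of each node $c$ of level $j$ is $t_{d-j}(h(c))$. Let $a\geq h(c)$. By
Lem.~\ref{lem:lifting} there is a homomorphism $h'\geq h$ with $h'(c)=a$; let
$J'$ agree with $h'$ on the labels of $\Lambda$. By recursion on levels we
obtain a homomorphism $F_J\to F_{J'}$ that fixes these labels and sends each
node $e$ of level $i$ to a node of level $i$ with subtree $t_{d-i}(h'(e))$.
Hence there is $c'\geq c$ whose subtree is $t_{d-j}(a)$.

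It follows by induction that a node of level $j$ forces a formula $B\in\Sigma$
of modal depth at most $d-j$ iff $B$ belongs to its mark. Here $h$ shows that
the marks respect the modalities along every edge, the attached trees supply
witnesses for $\dia$, and the previous paragraph supplies witnesses against
$\imp$ and $\Box$. So the labels of $F_I$ falsify $\Lambda$. \qed
\end{proof}

\begin{theorem}[Classification of Axiom Sets]\label{thm:classification}
Each set $\axs$ falls under exactly one of the following cases.
\begin{enumerate}
\item[(I)] All $\axs$-frames are transitive and Euclidean. Then $\lika$ and
$\ikal$ are sound on every graph, and the $\axs$-frames are those of
$\mathsf{IK45}$, $\mathsf{IKD45}$, $\mathsf{IKB5}$, or $\mathsf{IS5}$.
\item[(II)] All $\axs$-frames are difunctional, but not all are transitive and
Euclidean. Then both calculi are unsound on the loop $wRw$.
\item[(III)] Some $\axs$-frame is not difunctional. Then both calculi are
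unsound on the crown.
\end{enumerate}
In cases (I) and (II), $\axs$-validity of labelled sequents is decidable, and
every sequent that is not $\axs$-valid fails in a finite $\axs$-model. In case
(III) both properties fail, already for sequents over the crown.
\end{theorem}

\begin{proof}
A frame is transitive and Euclidean iff $R(u)=R(v)$ for each edge $uRv$, that
is, iff successor sets are constant on connected components. Such a frame is
difunctional, so exactly one case applies.

In case (III), Lem.~\ref{lem:alternative} gives a fence frame, and all claims
follow from Thm.~\ref{thm:acyclic} and~\ref{thm:undec}. In the other cases, all
$\axs$-frames are $m$-periodic for some $m$, and Lem.~\ref{lem:fmp}(a) applies.
In an $m$-periodic frame we have $R^{j+m}=R^j$ for $j\geq1$, so on such frames
$\axs$ is equivalent to a fixed finite subset of itself. Validity can therefore
be decided by inspecting all models up to the bound.

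In case (II), take an $\axs$-frame with an edge $uRv$ such that
$R(u)\neq R(v)$. The block $C:=R(u)$ is moved by the permutation
$C\mapsto C^+$, and hence so is every block in its orbit. The union $P$ of this
orbit satisfies $P\widehat RP$ but has no reflexive point. It is thus a family
for the loop without a selection, and Thm.~\ref{thm:acyclic} gives unsoundness.

In case (I), every $\rel$ is $\axs$-acyclic. Take a spanning forest of $\rel$,
and for each atom $xRy\in\rel$ add a new vertex $x'$ with $x'Ry$ and $f(x')=x$.
Let $f$ and $\sigma$ be the identity on the old vertices. The vertices $x$ and
$x'$ are connected, so their images in an $\axs$-frame have the same successors,
as required. Lastly, on transitive Euclidean frames the condition of $\phi(n,k)$
always holds if $k\geq1$, is symmetry if $k=0$ and $n\geq1$, and is reflexivity
if $n=k=0$. Together with seriality, this leaves the four classes listed. \qed
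\end{proof}

\begin{example}
The eleven logics of the intuitionistic modal cube not listed in case (I) are
given by subsets of $\{\mathrm D,5\}$, $\{\mathrm D,\mathrm T,4\}$, or
$\{\mathrm D,\mathrm T,\mathrm B\}$. They fall under case (III), by rows 2, 3,
and 4 in the proof of Lem.~\ref{lem:alternative}. Case (II) occurs only outside
the cube. It contains $\{\mathrm D,\phi(n,0)\}$ for each $n\geq2$: Case~2 of
that proof applies, and the directed cycle of length $n+1$ is a frame for these
axioms that is not transitive.
\end{example}

\begin{theorem}[Classification of Graphs for $\ik$]\label{thm:ik}
Let $\axs=\emptyset$ and fix a finite set $\rel$ of relational atoms. If $\rel$
is a forest, then $\lika$ and $\ikal$ are sound on $\rel$, validity of sequents
over $\rel$ is decidable, and each invalid sequent over $\rel$ has a finite
countermodel. If $\rel$ is not a forest, then all three properties fail.
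\end{theorem}

\begin{proof}
The claims about soundness follow from Thm.~\ref{thm:acyclic} and
Example~\ref{ex:acyclic}, and the other claims about forests from
Lem.~\ref{lem:fmp}(b). Suppose that $\rel$ has vertex set $X$ and contains a
cycle. Define a frame on $X\times\Z$ as follows. Each edge $xRy$ other than
$e_{\ell-1}$ contributes the edges $(x,t)R(y,t)$. The edge $e_{\ell-1}$
contributes an edge between $(x_{\ell-1},t)$ and $(x_0,t+1)$ for each $t$,
oriented as $e_{\ell-1}$ is. Then $P_x:=\{x\}\times\Z$ and
$c_{j+\ell t}:=(x_j,t)$, for $0\leq j<\ell$, form an unwinding, and
Thm.~\ref{thm:undec} applies. \qed
\end{proof}

Taking $\rel$ to be a single loop and conjoining the hypotheses gives a
statement in which labels no longer appear.

\begin{corollary}
Given formulae $A$ and $B$, it is undecidable whether some bi-relational model
has a world $a$ with $aRa$ that forces $A$ but not $B$.
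\end{corollary}

%======================================================================
\section{Conclusion}

We have determined the bi-relationally valid labelled sequents for all
extensions of $\ik$ with seriality and HSLs. The labelled and refined calculi
are sound precisely on the $\axs$-acyclic graphs, and confining two rules to
forests while adding $(\mathit{fold})$ gives a sound and complete calculus on
all graphs. Unless the frames are difunctional, no calculus for this semantics
can support a decision procedure. We have classified individual graphs by
decidability only for $\ik$. It would be interesting to do the same for the
transitive logics, where unsoundness and unwinding come apart: for
$\mathsf{IK4}$, the loop has a family without a selection, namely $\Z$ in the
frame $(\Z,<)$, but it has no unwinding in a transitive frame.

\end{document}
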